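# A SHORT CONVERGENCE PROOF FOR STRING-AVERAGING SCHEMES FOR THE MULTIPLE-SETS SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof that the string-averaging scheme of Anh and Ha converges weakly to a solution of a consistent multiple-sets split equality problem in Hilbert spaces. We keep their assumption on the regularization parameters. The proof rests on two comparisons of norms and covers relaxation parameters $\rho_k\in(0,4)$ with $\inf\rho_k>0$, which is less than the original argument tacitly requires. A further argument shows that $\sum\rho_k=\infty$ suffices, and an example shows that the published statement fails for every summable sequence $\{\rho_k\}$. The same lemma also gives weak convergence of the relaxed scheme, when $\sum\rho_k=\infty$ and subgradients are bounded on bounded sets. It gives strong convergence of the steepest-descent scheme when $\inf\rho_k>0$, under the original conditions on the descent step.

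**Key words:** Split equality problem · String averaging · Weak convergence.

**2020 AMS Mathematics Classification:** 47J25, 47H09, 90C25.

## 1. Introduction

Throughout, $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear mappings between real Hilbert spaces, and $\{C_i\}_{i\in J_1}$, $\{Q_j\}_{j\in J_2}$ are finite families of closed convex subsets of $H_1$, $H_2$. The multiple-sets split equality problem (MSSEP) asks for a pair $[x,y]$ with

$$x\in C:=\bigcap_{i\in J_1}C_i,\qquad y\in Q:=\bigcap_{j\in J_2}Q_j,\qquad Ax=By. \tag{1.1}$$

We always suppose that its solution set $\Gamma$ is nonempty.

The choice $B=I$ leads to the split feasibility problem of Censor and Elfving [1]. For one set in each space, Byrne and Moudafi [2] solved (1.1) by a gradient step followed by projections onto $C$ and $Q$. Dong et al. [3] and Vuong et al. [4] freed the step size from operator norms, as López et al. [5] had done for split feasibility. For several sets, Anh and Ha [6] proposed the scheme

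$$\begin{aligned}x^{k+1}&=\mathcal P_1\big(x^k-\gamma_kA^*(Ax^k-By^k)\big),\\ y^{k+1}&=\mathcal P_2\big(y^k+\gamma_kB^*(Ax^k-By^k)\big),\end{aligned} \tag{1.2}$$

where $\mathcal P_1,\mathcal P_2$ are string averages of projections in the sense of Censor et al. [7]. The step size is

$$\gamma_k=\frac{\rho_kf_k}{a_k+\varepsilon_k}, \tag{1.3}$$

with $f_k=\frac12\|Ax^k-By^k\|^2$ and $a_k=\|A^*(Ax^k-By^k)\|^2+\|B^*(Ax^k-By^k)\|^2$. Their assumptions on the parameters amount to

**(p)** $\rho_k\in(0,4)$ for all $k\ge1$, and $0<\inf_k\varepsilon_k\le\sup_k\varepsilon_k<\infty$.

Their main result [6, Theorem 3.1] asserts that (1.2) converges weakly to a point of $\Gamma$. Condition (p) alone is not enough for this, as Example 6.1 shows. The passage from (3.6) to (3.7) in [6] tacitly uses $\inf_k\rho_k(4-\rho_k)>0$.

The proof in [6] identifies the fixed points of $\mathcal P_1$ and $\mathcal P_2$, estimates a weighted double sum of squared displacements along the strings, derives residual estimates for the individual projections, and invokes the demiclosedness principle. General theory offers a second route. Cegielski et al. [8, 9] show that strong quasi-nonexpansivity and weak regularity pass to products, convex combinations and Landweber transforms. The most direct earlier treatment of strings that we know is that of Bargetz et al. [10, Lemma 8], who turn the same double sum into a bound on the distance to each set.

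Our aim is a proof that needs none of these intermediate results. Place the origin at a solution. The regularization term in (1.3) makes the squared norm drop by at least $\varepsilon_k\gamma_k^2$, so the step sizes themselves tend to zero. The triangle inequality then squeezes the norms of all points on all strings to one limit. Hence these points share their weak cluster points, and every constraint set contains one such sequence of points.

Two ingredients are classical. The principle that a projection which nearly preserves the norm nearly fixes the point, and its use for products, goes back at least to Halperin [11] and Amemiya and Ando [12]; see also Bruck and Reich [13]. Uniqueness of the cluster point comes, as in [6], from Opial's argument [14], which we include.

Section 2 collects the elementary facts that we use. Section 3 proves the main theorem for $\inf\rho_k>0$ and then extends it to $\sum\rho_k=\infty$. Sections 4 and 5 apply the same lemma to the other two schemes of [6]. Section 6 shows that the divergence condition cannot be weakened.

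## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A weak cluster point is the weak limit of a subsequence. In a Hilbert space, bounded sequences have weak cluster points, closed convex sets are weakly closed, and bounded linear mappings preserve weak convergence. The metric projection onto a closed convex set $D$ satisfies

$$\|P_Dv-v\|^2\le\|v-p\|^2-\|P_Dv-p\|^2\qquad\text{for all } v \text{ and all } p\in D, \tag{2.1}$$

which is the inequality $\langle v-P_Dv,\,p-P_Dv\rangle\le0$ written in terms of norms.

**Lemma 2.1** (Opial [14]) *If $\{\|z^k-p\|\}$ converges for each $p$ in a set $\Omega$, then at most one weak cluster point of $\{z^k\}$ lies in $\Omega$.*

*Proof.* Let $p,q\in\Omega$ be weak cluster points. The sequence

$$2\langle z^k,p-q\rangle=\|z^k-q\|^2-\|z^k-p\|^2+\|p\|^2-\|q\|^2$$

converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

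## 3. Convergence of the string-averaging scheme for the MSSEP

A *string* is a finite product of projections. In (1.2), $\mathcal P_1=\sum_l\beta_lT_1^l$ is a finite convex combination, with positive weights, of strings made from the $P_{C_i}$, and every $P_{C_i}$ occurs in some string. The mapping $\mathcal P_2=\sum_m\eta_mT_2^m$ is made from the $P_{Q_j}$ in the same way.

We work in $H=H_1\times H_2$. Call $C_i\times H_2$ and $H_1\times Q_j$ the *constraint sets*; their intersection is $S=C\times Q$. The mapping

$$\mathcal P[x,y]:=[\mathcal P_1x,\mathcal P_2y]=\sum_{l,m}\beta_l\eta_m\,[T_1^lx,T_2^my]$$

is again a convex combination of strings with positive weights. These strings consist of projections onto constraint sets, and every constraint set occurs.

Put $G[x,y]=Ax-By$, so that $\Gamma=S\cap\ker G$. For any sequence $z^k=[x^k,y^k]$ we have $f_k=\frac12\|Gz^k\|^2$ and $a_k=\|G^*Gz^k\|^2$. With $\gamma_k$ given by (1.3), set

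$$u^k=z^k-\gamma_kG^*Gz^k,\qquad s^k=\mathcal Pu^k. \tag{3.1}$$

Scheme (1.2) is $z^{k+1}=s^k$. Since $G$ vanishes on $\Gamma$, subtracting a point of $\Gamma$ from all points and sets preserves (3.1) and the numbers $f_k,a_k,\gamma_k$. We may therefore place the origin at any solution.

**Lemma 3.1** *Assume* (p) *and $0\in\Gamma$. For every sequence $\{z^k\}$ in $H$,*

$$\|s^k\|^2\le\|u^k\|^2=\|z^k\|^2-4\gamma_kf_k+\gamma_k^2a_k\le\|z^k\|^2-\varepsilon_k\gamma_k^2. \tag{3.2}$$

*Suppose that, along a subsequence, $z^k\rightharpoonup w$ and both $\|z^k\|$ and $\|s^k\|$ tend to a number $r$. Then $w\in S$, and along this subsequence $\rho_kf_k\to0$ and $s^k-z^k\to0$.*

*Proof.* By (2.1) with $p=0$, none of the projections increases the norm, which gives the first inequality in (3.2). The equality is the expansion of the square. The last inequality holds because $4f_k\ge\rho_kf_k=\gamma_k(a_k+\varepsilon_k)$.

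Now take limits along the subsequence. By (3.2), $\gamma_k\to0$. As $a_k$ and $\varepsilon_k$ are bounded, $\rho_kf_k\to0$ and $u^k-z^k\to0$.

Fix a string, of weight $\omega>0$, and let $v^k$ be the point reached from $u^k$ after a fixed number (possibly zero) of its projections. This string ends at a point of norm at most $\|v^k\|$, and every other string ends at a point of norm at most $\|z^k\|$. The triangle inequality gives

$$\|s^k\|\le\omega\|v^k\|+(1-\omega)\|z^k\|\le\|z^k\|. \tag{3.3}$$

Thus $\|v^k\|\to r$ at every position of every string. By (2.1), the difference of consecutive points on a string tends to zero. Since each string is finite and starts at $u^k$,

$$v^k-z^k\to0\quad\text{at every position of every string.} \tag{3.4}$$

Averaging the end points gives $s^k-z^k\to0$. Finally, each constraint set contains one of the sequences $\{v^k\}$, and hence contains its weak limit $w$. □

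**Theorem 3.1** *Assume $\Gamma\ne\emptyset$,* (p) *and $\inf_k\rho_k>0$. Then, from any starting point, the sequence $z^k=[x^k,y^k]$ generated by* (1.2)–(1.3) *converges weakly to a point of $\Gamma$.*

*Proof.* Applying (3.2) with the origin at $p$ shows that $\|z^k-p\|$ is nonincreasing for each $p\in\Gamma$. Fix the origin at one solution. Then $\{z^k\}$ is bounded, and $\|z^k\|$ and $\|s^k\|=\|z^{k+1}\|$ have the same limit.

If a subsequence converges weakly to $w$, Lemma 3.1 gives $w\in S$ and $\rho_kf_k\to0$ along it. Since $\inf\rho_k>0$, we get $Gz^k\to0$ along it, so $Gw=0$. Hence all weak cluster points lie in $\Gamma$, and by Lemma 2.1 there is only one. □

This proves the theorem for all parameters covered by the argument in [6]. The next result covers every remaining parameter sequence for which the statement in [6] is true.

**Theorem 3.2** *Theorem 3.1 remains valid with $\sum_k\rho_k=\infty$ in place of $\inf_k\rho_k>0$.*

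*Proof.* Without using a lower bound on $\rho_k$, the preceding proof showed that $\|z^k-p\|$ is nonincreasing for $p\in\Gamma$ and that all weak cluster points lie in $S$. Summing (3.2) gives first $\sum\gamma_k^2<\infty$ and then, as $a_k$ and $\varepsilon_k$ are bounded,

$$\sum_k\gamma_kf_k<\infty,\qquad \sum_k\rho_kf_k^2=\sum_k(a_k+\varepsilon_k)\gamma_kf_k<\infty. \tag{3.5}$$

Hence $\liminf f_k=0$, so some weak cluster point lies in $\Gamma$. Move the origin to this point and let $r=\lim\|z^k\|$. By Lemma 2.1, every subsequence along which $f_k\to0$ converges weakly to $0$.

Suppose that $w\neq0$ is another weak cluster point. Expanding the square, we see that $\|z^k-w\|^2$ tends to $r^2-\|w\|^2$ along subsequences with weak limit $w$, and to $r^2+\|w\|^2$ along those with weak limit $0$. So the set

$$K=\{k:\|z^k-w\|<r\}$$

is infinite, and no subsequence indexed in $K$ converges weakly to $0$. Therefore $\liminf_{k\in K}f_k>0$. By (3.5), $\sum_{k\in K}\gamma_k<\infty$, and so $\sum_{k\in K}\|u^k-z^k\|<\infty$. Far enough along a subsequence with weak limit $w$, we find $n$ with

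$$\|z^n-w\|+\sum_{k\in K,\ k\ge n}\|u^k-z^k\|<r.$$

Since $w\in S$, inequality (2.1) gives

$$\|z^{k+1}-w\|\le\|u^k-w\|\le\|z^k-w\|+\|u^k-z^k\|.$$

By induction, every $k\ge n$ belongs to $K$. This is impossible, because $0$ is a weak cluster point. □

**Remarks.**

1. Line (3.3) takes the place of the double-sum estimate in [6, 10]. We never need the fixed points of $\mathcal P$, a distance bound or the demiclosedness principle.
2. The estimate in [6] enlarges $a_k$ to $a_k+\varepsilon_k$ and so discards the term $\varepsilon_k\gamma_k^2$ in (3.2). Keeping this term gives $\gamma_k\to0$ at once and allows $\rho_k\to4$.
3. Obtaining one feasible cluster point from a divergent series is a familiar step; compare [15]. In finite dimensions it would finish the proof of Theorem 3.2. The set $K$ is needed only in infinite dimensions.

## 4. Convergence of the relaxed scheme for the MSSEP

Here the sets are sublevel sets, and we make the following assumption.

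**(a)** $C_i=\{x:c_i(x)\le0\}$ and $Q_j=\{y:q_j(y)\le0\}$, where $c_i,q_j$ are real-valued convex functions whose subdifferentials are nonempty everywhere and bounded on bounded sets.

This boundedness is also used in [6], through Lemma 4.1 there. We list it as a hypothesis because it is automatic only in finite dimensions; see [15].

As in Yang's relaxed method [16], choose $\xi_i^k\in\partial c_i(x^k)$ and $\theta_j^k\in\partial q_j(y^k)$, and put

$$C_i^k=\{x:c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad Q_j^k=\{y:q_j(y^k)+\langle\theta_j^k,y-y^k\rangle\le0\}.$$

The subgradient inequality gives $C_i\subseteq C_i^k$ and $Q_j\subseteq Q_j^k$. (The inner products are printed with the opposite sign in [6], but these inclusions require the sign above.) The relaxed scheme is (1.2)–(1.3) with $C_i^k,Q_j^k$ in place of $C_i,Q_j$ at step $k$.

**Theorem 4.1** *Assume $\Gamma\ne\emptyset$,* (p), (a) *and $\sum_k\rho_k=\infty$. Then the relaxed scheme converges weakly to a point of $\Gamma$.*

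*Proof.* Every set onto which we project is closed, convex and contains $S$. Nothing else about these sets was used in Section 3, except in the last sentence of the proof of Lemma 3.1. So we only have to deduce $w=[\tilde x,\tilde y]\in S$ from (3.4).

Given $i$, take a position with $v^k\in C_i^k\times H_2$. Along the subsequence,

$$c_i(x^k)\le\|\xi_i^k\|\,\|v^k-z^k\|\to0.$$

For a fixed $\xi\in\partial c_i(\tilde x)$ we have $c_i(\tilde x)\le c_i(x^k)-\langle\xi,x^k-\tilde x\rangle$. Since $x^k\rightharpoonup\tilde x$, it follows that $c_i(\tilde x)\le0$. In the same way $q_j(\tilde y)\le0$ for each $j$. □

## 5. Convergence of the steepest-descent scheme for the MSSEP

With $s^k$ as in (3.1), the third scheme of [6] is

$$z^{k+1}=(I-t_kF)s^k,\qquad t_k\in(0,1),\quad t_k\to0,\quad\sum_kt_k=\infty. \tag{5.1}$$

There $F=[F_1,F_2]$, and for $i=1,2$ and all $u,v\in H_i$,

$$\mu_i\|u-v\|^2\le\langle F_iu-F_iv,u-v\rangle\le\|u-v\|^2-\lambda_i\|(I-F_i)u-(I-F_i)v\|^2,$$

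where $\mu_i,\lambda_i>0$ and $\mu_i+\lambda_i>1$. Since $(1-\mu_i)/\lambda_i<1$, the mapping $I-F$ is a contraction. We use only this property.

**Theorem 5.1** *Assume $\Gamma\ne\emptyset$,* (p) *and $\inf_k\rho_k>0$, and let $I-F$ have Lipschitz constant $1-\tau$ with $\tau\in(0,1]$. Then the sequence* (5.1) *converges strongly to the unique $z_*\in\Gamma$ such that $\langle Fz_*,z_*-z\rangle\le0$ for all $z\in\Gamma$.*

*Proof.* The inequality says that $z_*$ is the fixed point of the contraction $P_\Gamma(I-F)$, so $z_*$ exists and is unique. Put $b=-Fz_*$ and move the origin to $z_*$, replacing $F$ by $F(\cdot+z_*)$. Then $\langle b,z\rangle\le0$ on $\Gamma$.

The mapping $I-t_kF=(1-t_k)I+t_k(I-F)$ has Lipschitz constant $1-\tau t_k$ and sends $0$ to $t_kb$. By (3.2),

$$\|z^{k+1}-t_kb\|\le(1-\tau t_k)\|z^k\|.$$

By induction $\|z^k\|\le\max\{\|z^1\|,\|b\|/\tau\}$, and hence $z^{k+1}-s^k=-t_kFs^k\to0$. Squaring the displayed inequality and writing $d_k=\|z^k\|^2$, we get

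$$d_{k+1}-d_k\le t_k\big(2\langle b,z^{k+1}\rangle-\tau d_k\big). \tag{5.2}$$

Fix $\delta>0$. We claim that

$$d_{k+1}\le\max\{\delta,\ d_k-\tau\delta t_k/2\}\quad\text{for all large }k. \tag{5.3}$$

Otherwise this inequality fails along a subsequence on which also $z^k\rightharpoonup w$ and $\|z^k\|\to r$. Its failure, together with (5.2), gives $d_{k+1}-d_k\to0$ there. So $r^2\ge\delta$ and $\|s^k\|\to r$. Lemma 3.1 and $\inf\rho_k>0$ now yield $w\in\Gamma$ and $z^{k+1}\rightharpoonup w$. Dividing (5.2) by $t_k$ and passing to the limit along the subsequence gives the contradiction

$$-\tau\delta/2\le2\langle b,w\rangle-\tau r^2\le-\tau\delta.$$

Since $\sum t_k=\infty$, (5.3) forces $d_k$ to enter $[0,\delta]$ and stay there. As $\delta$ is arbitrary, $d_k\to0$. □

**Remark.** The idea of examining only subsequences along which the distance almost fails to decrease comes from Maingé [17] and Saejung and Yotkaew [18]. Claim (5.3) is a direct form of it.

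## 6. An example

**Example 6.1** Let $\{\rho_k\}$ and $\{\varepsilon_k\}$ be any sequences satisfying (p) with $\sum\rho_k<\infty$. Take $H_1=H_2=H_3=\mathbb R$, $A=I$, $B=0$, and let all the sets $C_i,Q_j$ equal $\mathbb R$. Then $\Gamma=\{0\}\times\mathbb R$, and (1.2) gives

$$x^{k+1}=(1-\gamma_k)x^k,\qquad\gamma_k=\frac{\rho_k|x^k|^2}{2(|x^k|^2+\varepsilon_k)}.$$

Start at $x^1=(\inf_k\varepsilon_k)^{1/2}$. By induction, $0<x^k\le x^1$ and $\gamma_k\le\rho_k/4<1$. Therefore

$$x^k\ge x^1\prod_{n=1}^\infty\Big(1-\frac{\rho_n}4\Big)>0\qquad\text{for all }k,$$

and the sequence does not converge to a solution. For instance, $\varepsilon_k=1$ and $\rho_k=4/(k+1)^2$ give $x^k\ge1/2$ for all $k$.

Together with Theorem 3.2, this shows that under (p) the scheme (1.2)–(1.3) converges weakly to a solution for every consistent problem and every starting point if and only if $\sum\rho_k=\infty$.
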